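# The Spectral Manifold of Analytic Families of Dynamical Systems: Dimension Doubling and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary methods for dynamical systems assume that the spectra of related systems form a low-dimensional set in optimal transport distance. We prove this for bounded analytic families with $m$ real parameters, however non-normal the operators are. Outside any prescribed small fraction of parameters, the eigenvalue distribution is $\tfrac12$-Hölder in Wasserstein distance, with a constant independent of the rank, the eigengaps and the condition numbers. Hence $O(\varepsilon^{-2m})$ atoms approximate these spectra to accuracy $\varepsilon$. Among bounds uniform in the rank, the exponent $2m$ is optimal, even for affine families of rapidly mixing Markov chains. For simple spectra the result extends to spectral projectors, with a constant involving the rank and a logarithmic energy.

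Under an excitation condition that does not require mixing, $N$ exactly known training systems and a test trajectory of length $T$ determine the eigenvalue distribution with population-average error $O(N^{-1/(2m)}+T^{-1/4})$. This rate is minimax optimal when the number of states is unrestricted.

## 1 Introduction

The eigenvalues of a transfer operator give the decay rates and frequencies of a stochastic system, and its spectral projectors give the modes. Estimating them one system at a time takes long trajectories. Germain et al. [1] proposed to pool information across a population instead. Their method, DOODL, assumes that the spectral decompositions of related systems lie near a low-dimensional manifold, learns a dictionary for it, and places a new system in the dictionary from a short trajectory. We ask when this assumption is true and what accuracy it buys.

**Estimation of spectra.** The guarantees of [2, 3] bound an operator error and then apply perturbation theory, so they depend on spectral separation and, for non-normal operators, on conditioning. The oracle inequality of [1] concerns one-step prediction along a stationary mixing trajectory. It does not bound the spectral error.

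**Perturbation of non-normal operators.** The spectrum of a normal matrix is Lipschitz in Wasserstein distance [4]; see also [7]. For general $r\times r$ matrices the best Hölder exponent is $1/r$ [5]. Along smooth curves, eigenvalues have derivatives in $L^q$ for $q<r/(r-1)$, with constants depending on $r$ [6]. Independent Gaussian noise in all entries makes a matrix well conditioned [8], but a population with a few physical parameters has no such randomness.

**Research gap.** None of these results shows that a low-dimensional family of non-normal operators has a low-dimensional set of spectra, uniformly in the rank. They also leave open how accurately a short trajectory identifies the spectrum within such a family.

**Contribution.** We answer both questions for bounded analytic families.

- Theorem 1 shows that the spectrum has half a derivative in mean square. For eigenvalues the bound involves no rank, gap or condition number, and it gives the covering exponent $2m$.
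- Theorem 2 shows that $2m$ is optimal uniformly in the rank. For normal matrices the exponent is $m$ by [4], so non-normality can double the dimension and can do no worse.
- Theorems 3 and 4 give the minimax rate $N^{-1/(2m)}+T^{-1/4}$ for eigenvalues, on average over the population, assuming persistent excitation and exact training systems. For affine families on $r$ states and large $N$, the rate is $\min\{T^{-1/4},\sqrt{r/T}\}$ up to a factor $\sqrt{\log(eT)}$.

The upper bounds come from a potential for the metric of [2] that stays bounded above when the projectors blow up. The lower bounds come from writing $n$ arbitrary numbers into a spectrum, at scale $n^{-1/2}$, with an exponentially small perturbation.

Several tools are classical: subharmonicity in spectral theory [9], the Dirichlet energy of holomorphic multivalued functions [10], the trace inequality [11], pointwise Sobolev inequalities [12], excitation in place of mixing [13], and the van Trees argument [14].

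## 2 Background

**Spectral measures.** If $G\in\mathbb C^{p\times p}$ has rank at most $r\le p$, its characteristic polynomial is $\lambda^{p-r}\chi(\lambda)$. Let $\lambda_1,\dots,\lambda_r$ be the roots of $\chi$ and set $\lambda_0=0$. The eigenvalue distribution is $\nu=\frac1r\sum_{j=1}^r\delta_{\lambda_j}$. We call $G$ *simple* if $\lambda_0,\dots,\lambda_r$ are distinct. It then has rank-one spectral projectors $P_1,\dots,P_r$ and a spectral measure $\mu=\frac1r\sum_{j=1}^r\delta_{(\lambda_j,P_j)}$.

**Spectral optimal transport.** The angle
$$\angle(P,P')=\arccos\frac{|\langle P,P'\rangle_F|}{\|P\|_F\|P'\|_F}$$
is the Fubini–Study distance between the lines spanned by $P$ and $P'$. For $\eta\in(0,1]$, let $D_\eta$ be the 2-Wasserstein distance with squared ground cost
$$\eta|\lambda-\lambda'|^2+(1-\eta)\angle(P,P')^2 .$$
Its square is the spectral optimal transport divergence of [1, 2] with geodesic cost, which dominates the chordal and Procrustes versions. For $\eta=1$ we identify $\mu$ with $\nu$, so $D_1=W_2\ge W_1$, and simplicity is not required.

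## 3 The Spectral Manifold of a Population

**Problem setting and assumptions.** Systems are indexed by $\theta\in\Theta=[0,1]^m$ and represented by matrices $G_\theta$, with measures $\nu_\theta$ and $\mu_\theta$. Fix $\rho\in(0,1]$ and let $U=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\rho\}$.

**(A1)** The map $\theta\mapsto G_\theta$ extends holomorphically to $U^m$, with $\operatorname{rank}G_z\le r$ and $\|G_z\|_{\rm op}\le M$.

For statements about eigenvalues alone, it suffices that $M$ bound the spectral radius. For projectors we use the logarithmic energy
$$\ell(\theta)=\frac1{r^2}\sum_{j=1}^r\ \sum_{0\le k\le r,\,k\ne j}\log\frac{2M}{|\lambda_j-\lambda_k|},\qquad \mathcal L=\int_\Theta\ell(\theta)\,d\theta .$$
The product of these differences is analytic in $\theta$, so $\mathcal L<\infty$ as soon as one member of the family is simple. In particular, eigenvalues may collide. Set
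$$V_1=M^2,\qquad V_\eta=\eta M^2+(1-\eta)\,r\mathcal L\quad(\eta<1).$$

### 3.1 Regularity without spectral gaps

**Theorem 1 (Spectral manifold).** *Assume (A1), and $\mathcal L<\infty$ if $\eta<1$. There is $C=C(m,\rho)$ such that the following hold.*

*(i)*
$$\iint_{\Theta^2}\frac{D_\eta(\mu_\theta,\mu_{\theta'})^2}{|\theta-\theta'|^{m+1}}\,d\theta\,d\theta'\le CV_\eta. \tag{1}$$

*(ii) There is $g:\Theta\to[0,\infty]$ with $\int g^2\le CV_\eta$ such that, wherever $g$ is finite,*
$$D_\eta(\mu_\theta,\mu_{\theta'})\le\big(g(\theta)+g(\theta')\big)\,|\theta-\theta'|^{1/2}.$$

*(iii) For all $\beta,\varepsilon>0$, after removal of a set of parameters of volume at most $\beta$, the measures $\mu_\theta$ are covered by $C\big(1+V_\eta/(\beta\varepsilon^2)\big)^m$ balls of $D_\eta$-radius $\varepsilon$.*

**Discussion.** The function $g$ takes the place of a condition number. For eigenvalues its mean square is at most $CM^2$, even if every member of the family is defective.

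### 3.2 Dimension doubling

**Theorem 2 (The exponent $2m$ is optimal).** *For all $m,k\ge1$ there is an affine family of stochastic matrices on $r=36m^2k$ states, with all entries at least $1/(8r)$, that satisfies (A1) with $\rho=1$, $M=4$, and*
$$W_1(\nu_\theta,\nu_{\theta'})\ge c_m\,r^{-1/2}\qquad\text{whenever }\|\theta-\theta'\|_\infty\ge18/k .$$

Take $\varepsilon=c_mr^{-1/2}/3$. A $W_1$-ball or $W_2$-ball of radius $\varepsilon$ then contains the spectra of a parameter set of volume at most $(18/k)^m$. Covering half of the population therefore takes at least $c'_m\varepsilon^{-2m}$ balls. Yet these chains mix in a bounded number of steps, and $m+1$ matrices span the family.

### 3.3 Dictionary-based spectral estimation from short trajectories

System $\theta$ is now a Markov chain $(X_t)$ with an arbitrary initial law. Fix a Hilbert-valued feature map with $\|\phi\|\le1$, and let $f_\theta(x)=\mathbb E_\theta[\phi(X_1)\mid X_0=x]$. We add two assumptions.

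**(A2)** Training and test parameters are drawn independently from a density with values in $[1/a,a]$ on $\Theta$.

**(PE)** *Persistent excitation.* There are an integer $\tau\ge1$ and $0<b_-\le b_+$ such that, for all $x,\theta,\theta'$,
$$\|f_\theta(x)-f_{\theta'}(x)\|\le b_+|\theta-\theta'|,$$
$$\frac1\tau\sum_{t=0}^{\tau-1}\mathbb E_\theta\big[\|f_\theta(X_t)-f_{\theta'}(X_t)\|^2\mid X_0=x\big]\ge b_-^2|\theta-\theta'|^2 .$$

Condition (PE) says that the parameter affects the dynamics within $\tau$ steps of any starting point. It allows metastable and even reducible chains.

**The estimator.** Let $T\ge\tau$, and set
$$n_{\rm eff}=\lfloor T/\tau\rfloor,\qquad K=\min\{N,\lceil n_{\rm eff}^{m/2}\rceil\},\qquad h=K^{-1/m}.$$
Each of the $N$ training systems supplies a predictor $\hat f_j$ and a spectral measure $\hat\mu_j$. The triples $(\theta_j,\hat f_j,\hat\mu_j)$ are i.i.d. and independent of the test system, and the $\theta_j$ are not observed. We assume
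$$\|\hat f_j\|\le1,\qquad \sup_x\|\hat f_j(x)-f_{\theta_j}(x)\|\le h,\qquad \mathbb E\,D_\eta(\hat\mu_j,\mu_{\theta_j})^2\le\varepsilon_{\rm tr}^2. \tag{2}$$
The estimator is
$$\hat\mu=\hat\mu_{\hat\jmath},\qquad \hat\jmath\in\arg\min_{j\le K}\sum_{t<\tau n_{\rm eff}}\|\phi(X_{t+1})-\hat f_j(X_t)\|^2 .$$
This is the empirical risk minimizer of [1], with training systems as atoms and codes restricted to the vertices of the simplex. Write $\hat\nu$ for its eigenvalue distribution.

**Theorem 3 (Spectral risk).** *Assume (A1), (A2), (PE) and (2), and $\mathcal L<\infty$ if $\eta<1$. With $C=C(m,\rho,a,b_-,b_+)$,*
$$\mathbb E\,D_\eta(\hat\mu,\mu_\theta)^2\le C\Big[V_\eta\big(N^{-1/m}+n_{\rm eff}^{-1/2}\big)+\varepsilon_{\rm tr}^2\Big]. \tag{3}$$
*Moreover, with $L=1$ for affine families and $L=1+\mathcal L$ otherwise,*
$$\mathbb E\,W_1(\hat\nu,\nu_\theta)\le C\Big[Mh\sqrt{rL\log(e/h)}+\varepsilon_{\rm tr}\Big]. \tag{4}$$
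*The expectations include the draw of the test parameter $\theta$.*

**Minimax optimality.** Let $\mathcal P_m$ be the class of families of finite Markov chains, on any number $r$ of states and with transition matrices $G_\theta$, such that:

- (A1) holds with $\rho=1$ and $M=4$;
- (PE) holds with $\tau=1$ and $b_\pm=1/(4m)$, for a known feature map;
- $\theta$ and $X_0$ are independent and uniform, and all transition probabilities are at least $1/(8r)$.

An estimator may use the exact pairs $(\theta_j,G_{\theta_j})_{j\le N}$ and the whole test trajectory $X_0,\dots,X_T$.

**Theorem 4 (Minimax rate).** *Let $N,T\ge1$. With constants depending only on $m$:*

*(i)*
$$\inf_{\hat\nu}\ \sup_{\mathcal P_m}\ \mathbb E\,W_1(\hat\nu,\nu_\theta)\ \asymp\ N^{-1/(2m)}+T^{-1/4},$$
*and the same holds for $(\mathbb E\,W_2^2)^{1/2}$.*

*(ii) For $r\ge1944m^2$, some affine family in $\mathcal P_m$ with at most $r$ states forces*
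$$\mathbb E\,W_1(\hat\nu,\nu_\theta)\ge c\min\{T^{-1/4},\sqrt{r/T}\}$$
*on every estimator, even one that knows the family.*

**Discussion.** By (i), no interpolation scheme improves the worst-case order attained by selecting a single atom. For affine families with $N\ge T^{m/2}$, bounds (3) and (4) match (ii) up to a factor $\sqrt{\log(eT)}$. The two regimes meet near $T=r^2$, the number of entries of the operator. So $T^{-1/4}$ is the rate for short trajectories, and the parametric rate returns for long ones, up to that factor and still without any gap assumption.

## 4 Examples

**Affine families of Markov chains.** If $G_\theta$ is affine and stochastic on $\Theta$, then $\|G_z\|_{\ell^\infty\to\ell^\infty}\le1+2m$ for $\rho=1$. For eigenvalues, Theorem 1 thus holds with constants depending only on $m$.

**Non-reversible diffusions.** Finite rank is not needed for eigenvalues. For Hilbert–Schmidt operators, define $d(G,G')^2=\inf\sum_j|\lambda_j-\lambda_j'|^2$. The infimum runs over enumerations of the nonzero eigenvalues, with algebraic multiplicity and padded with zeros.

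**Corollary 5.** *Let $z\mapsto G_z$ be a holomorphic family of operators on a separable Hilbert space, with $\|G_z\|_{\rm HS}\le M$ on $U^m$. Then Theorem 1 holds with $d$ and $M^2$ in place of $D_\eta$ and $V_\eta$. So does (3), under (A2), (PE) and (2).*

This covers the time-$t$ transfer operators of $dX=(v_0+\sum_i\theta_iv_i)(X)\,dt+\sqrt{2\sigma}\,dB$ on a flat torus, for $t,\sigma>0$ and arbitrary smooth vector fields $v_i$. These operators are entire in $\theta$ [15, Ch. IX], and parabolic smoothing bounds their Hilbert–Schmidt norms on bounded parameter sets. No separation of the leading eigenvalues from the rest is needed.

**What cannot be removed.** Consider the companion matrix of $\lambda^r-c(\theta)$. With $c(\theta)=\theta$, the spectra at $0$ and $2^{-r}$ are at distance $1/2$, so exceptional parameters are unavoidable. With $c(\theta)=2^{-r}\cos^r(\omega\theta)$, the integral (1) is at least of order $\omega$ for large $\omega$, while every $C^k$ norm of $c$ tends to zero as $r\to\infty$. So no $C^k$ bound can replace analyticity. The factor $r$ in $V_\eta$ is also necessary.

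**Proposition 6.** *For each large multiple $r$ of $2m$, some unitary family satisfying (A1) with $\rho=1$, $M=e$ and $\mathcal L\le\log(2e)$ makes the integral (1) at least $c_m(1-\eta)r$.*

## 5 Conclusion

For bounded analytic populations, the spectral manifold hypothesis holds outside a small set of parameters, with optimal rank-free covering exponent $2m$. Ill-conditioning must still be overcome when the training spectra are computed, as $\varepsilon_{\rm tr}$ records, but that cost is not paid again for each new system.

The results have limits. The constants $M$ and $\rho$ can deteriorate in singular regimes such as low temperature. The unbounded log-Martin cost used in the experiments of [1] is not covered. Statistical optimality is proved for eigenvalues only.

## A Regularity of the Spectral Manifold

### A.1 Setup and notation

Let $U'=\{z:\operatorname{dist}(z,[0,1])\le\rho/2\}$. A *coordinate line* is obtained by fixing $m-1$ coordinates in $[0,1]$ and letting the remaining one, $z$, range over $U$. If $\eta<1$, we keep only lines with $\int_0^1\ell<\infty$; almost every line has this property.

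On a coordinate line, the roots $\lambda_j$ are locally holomorphic outside a discrete set $Z$, and form Puiseux cycles at points of $Z$ [15, §II.1]. If $\eta<1$, we include in $Z$ the discrete set where $G_z$ is not simple. Outside $Z$, define
$$\mathcal E(z)=\frac1r\sum_{j=1}^r\Big(\eta|\lambda_j'(z)|^2+(1-\eta)|P_j'(z)|_{\rm FS}^2\Big),$$
where $|\cdot|_{\rm FS}$ is the Fubini–Study speed. Continuation along a path $\gamma$ from $s$ to $t$ that avoids $Z$ matches the spectra at its endpoints. Minkowski's inequality gives
$$D_\eta(\mu_s,\mu_t)\le\int_\gamma\sqrt{\mathcal E}\,|dz|. \tag{5}$$

### A.2 Technical results

**Lemma A.1.** *If $\Phi\le0$ is subharmonic on $U$ and $\Phi\not\equiv-\infty$, then $\Delta\Phi(U')\le C_\rho\int_0^1|\Phi(t)|\,dt$.*

*Proof.* The Riesz decomposition [16, §4.5] gives $\Phi=H-\frac1{2\pi}\int g_U(\cdot,z)\,\Delta\Phi(dz)$, where $H\le0$ is the least harmonic majorant and $g_U$ is the Green function. On the compact set $[0,1]\times U'$ we have $g_U\ge c_\rho>0$. ∎

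**Lemma A.2 (Energy bound).** *On a coordinate line,*
$$\int_{U'}\mathcal E\,dA\le C_\rho\Big(\eta M^2+(1-\eta)\,r\int_0^1\ell\Big),$$
*where the last term is absent if $\eta=1$.*

*Proof.* When $G_z$ is simple, set
$$Q_j=\prod_{0\le k\le r,\,k\ne j}(G_z-\lambda_kI)=P_j\prod_{0\le k\le r,\,k\ne j}(\lambda_j-\lambda_k).$$
This matrix is locally holomorphic and spans the same line as $P_j$. Since it has rank one,
$$\prod_{k\ne j}|\lambda_j-\lambda_k|=|\operatorname{tr}Q_j|\le\|Q_j\|_F=\|Q_j\|_{\rm op}\le(2M)^r. \tag{6}$$
Define on $U\setminus Z$ the single-valued function
$$\Phi=\frac\eta r\sum_{j=1}^r\big(|\lambda_j|^2-M^2\big)+\frac{1-\eta}r\sum_{j=1}^r\log\frac{\|Q_j\|_F^2}{(2M)^{2r}},$$
omitting the second sum if $\eta=1$. By (6), $0\le-\Phi\le\eta M^2+2(1-\eta)r\ell$. We have $\partial\bar\partial|\lambda_j|^2=|\lambda_j'|^2$ and
$$\partial\bar\partial\log\|Q_j\|_F^2=\frac{\|Q_j\|_F^2\|Q_j'\|_F^2-|\langle Q_j',Q_j\rangle_F|^2}{\|Q_j\|_F^4}=|P_j'|_{\rm FS}^2 .$$
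Thus $\Delta\Phi=4\mathcal E\ge0$ outside $Z$. Being bounded above, $\Phi$ extends subharmonically across $Z$ [16, §3.6]. Apply Lemma A.1. ∎

**Lemma A.3 (Finite rank).** *Under (A1), with $L<\infty$ as in Theorem 3, every $v\in\mathbb R^m\setminus\{0\}$ satisfies*
$$\int_{\Theta\cap(\Theta-v)}W_1(\nu_\theta,\nu_{\theta+v})\,d\theta\le C(m,\rho)\,M|v|\sqrt{rL\log(e+1/|v|)} .$$

*Proof.* By the triangle and Jensen inequalities, it suffices to treat one coordinate line and $v=\delta\in(0,1]$. Take $\eta=1$. Let $\varrho_j(z)$ be the minimum of $\rho/4$ and the radius of convergence of the germ $\lambda_j$ at $z$. Germs are counted with multiplicity.

*Step 1: Counting branch points.* A Puiseux cycle of order $k\ge2$ contributes at least $k-1\ge k/2$ zeros to the discriminant. If $\mathcal L<\infty$, apply Lemma A.1 to $\sum_{1\le j\ne k\le r}\log(|\lambda_j-\lambda_k|/2M)$. It bounds the number of these zeros in $U'$ by $Cr^2L$. If the family is affine, $\chi(\lambda,z)$ has total degree $r$, so the discriminants of its irreducible factors have at most $r^2$ zeros in all.

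Suppose $\varrho_j(t)<\rho/4$. The germ then runs, along a straight segment of length $\varrho_j(t)$, into a cycle of some order $k\ge2$. For each $t$, at most $k$ germs reach a given cycle in this way. Hence
$$\int_0^1\#\{j:\varrho_j(t)\le x\}\,dt\le Cr^2Lx\qquad(x>0), \tag{7}$$
the case $x\ge\rho/4$ being trivial. Summing over dyadic scales gives
$$\int_0^1\sum_{j:\,\varrho_j\ge4\delta}\varrho_j^{-1}\,dt\le Cr^2L\log(e/\delta). \tag{8}$$

*Step 2: Local energies.* Let $E_j(t)$ be the integral of $|\lambda_j'|^2$ over the disc $|z-t|\le\varrho_j(t)/2$. If the continued germ at a point $z$ of this disc has capped radius $\varrho$, then $|\varrho-\varrho_j(t)|\le|z-t|$. Therefore $|z-t|\le\varrho$ and $\varrho_j(t)\ge2\varrho/3$. Fubini's theorem gives
$$\int_0^1\sum_j\frac{E_j}{\varrho_j}\,dt\le3r\int_{U'}\mathcal E\,dA\le CrM^2. \tag{9}$$

*Step 3: Matching.* Continue the roots from $t$ to $t+\delta$ along the two segments through $t+(1+\mathrm i\rho)\delta/2$. For almost every $t$ this path avoids $Z$.

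If $\varrho_j(t)\ge4\delta$, the mean value inequality bounds the displacement of the root by $3\delta\sqrt{E_j}/\varrho_j$. By Cauchy–Schwarz, (8) and (9), the total displacement of these roots, integrated in $t$, is at most $CM\delta r^{3/2}\sqrt{L\log(e/\delta)}$.

Cauchy–Schwarz along the path bounds the integrated sum of all squared displacements by $C\delta r\int_{U'}\mathcal E\le C\delta rM^2$. By (7), the remaining roots therefore contribute at most $(Cr^2L\delta)^{1/2}(C\delta rM^2)^{1/2}$. Add the two contributions and divide by $r$. ∎

### A.3 Main results

*Proof of Theorem 1.* Write $D(\theta,\theta')=D_\eta(\mu_\theta,\mu_{\theta'})$.

**Step 1: One parameter.** On a coordinate line, set $\mathcal E=0$ outside $U'$. For almost all $s<t$, the two segments through $s+(1+\mathrm i\rho)y$, where $y=(t-s)/2$, avoid $Z$. They lie in $U'$, so (5) gives
$$\frac{D(s,t)}{t-s}\le\frac1y\int_0^y\sqrt{\mathcal E(s+(1+\mathrm i\rho)u)}\,du+\frac1y\int_0^y\sqrt{\mathcal E(t+(-1+\mathrm i\rho)u)}\,du .$$
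Hardy's inequality states that $\int_0^\infty(\frac1y\int_0^yf)^2dy\le4\int_0^\infty f^2$. Apply it to the first term with $s$ fixed and to the second with $t$ fixed, then integrate in the fixed variable. This yields
$$\iint_{[0,1]^2}\frac{D(s,t)^2}{|s-t|^2}\,ds\,dt\le\frac C\rho\int_{U'}\mathcal E\,dA. \tag{10}$$

**Step 2: Several parameters.** Let $\theta^{(i)}=(\theta_1',\dots,\theta_i',\theta_{i+1},\dots,\theta_m)$. Then $D(\theta,\theta')^2\le m\sum_iD(\theta^{(i-1)},\theta^{(i)})^2$. The $i$-th term does not depend on $\theta_1,\dots,\theta_{i-1},\theta'_{i+1},\dots,\theta'_m$. Integrate these variables out using
$$\int_{\mathbb R^{m-1}}(x^2+|v|^2)^{-(m+1)/2}\,dv=C_mx^{-2}.$$
What remains is the left side of (10), averaged over coordinate lines. Lemma A.2 gives (i).

**Step 3: Pointwise bound and covering.** Set $g(\theta)^2=C\int_\Theta D(\theta,u)^2|\theta-u|^{-m-1}du$, with $g=\infty$ where $\mu_\theta$ is undefined. Let $\delta=|\theta-\theta'|$. The set $\{u\in\Theta:|u-\theta|\le\delta\}$ has volume at least $c_m\delta^m$, and its points are within $2\delta$ of both $\theta$ and $\theta'$. Average $D(\theta,\theta')\le D(\theta,u)+D(\theta',u)$ over this set and apply Cauchy–Schwarz to get (ii).

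For (iii), discard the set $\{g^2>CV_\eta/\beta\}$. Cut the rest into cubes of side $c\beta\varepsilon^2/V_\eta$ and apply (ii) in each cube. ∎

*Proof of Corollary 5.* Compress $G_z$ to the first $r$ vectors of an orthonormal basis. Schur's inequality gives $\sum_j|\lambda_j|^2\le M^2$. Using $\Phi=\sum_j|\lambda_j|^2-M^2$ in Lemma A.2, we obtain (1) for $rW_2^2$, with right side $CM^2$.

For fixed $\theta,\theta'$, view the optimal matchings as counting measures on $\mathbb C^2\setminus\{0\}$. They have uniformly bounded supports and locally bounded masses. Along a subsequence realizing $\liminf rW_2^2$, they converge vaguely to a counting measure. The compressions converge in norm, so their nonzero eigenvalues converge with multiplicity [15, §IV.3]. The limit is thus an admissible matching, and $d^2\le\liminf rW_2^2$. Fatou's lemma gives (1) for $d$.

Parts (ii) and (iii), and the proof of (3) below, use the distance only through (1) and the triangle inequality. ∎

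*Proof of Proposition 6.* Split $\mathbb Z_r$ into $m$ blocks of length $2k$. Let $t_i$ take the values $0,1,\dots,k,k-1,\dots,1$ on block $i$ and vanish elsewhere. Conjugate the cyclic shift by $\operatorname{diag}(e^{\mathrm i\sum_i\theta_it_i(x)})$. The nonzero entries become $e^{\pm\mathrm i\theta_i}$, which gives (A1). The eigenvalues are the $r$-th roots of unity, so $\mathcal L=\log(2e)-r^{-1}\log r$.

Suppose $\delta=|\theta_i-\theta_i'|\ge2\pi/k$. In the inner product of any two unit eigenvectors at $\theta$ and $\theta'$, block $i$ contributes $1/r$ times two geometric sums of length $k$. Their ratios are $e^{\mathrm i(\alpha\pm\delta)}$ for some $\alpha$. One of $\alpha\pm\delta$ is at distance at least $\delta$ from $2\pi\mathbb Z$, so one sum has modulus at most $\pi/\delta\le k/2$.

The inner product therefore has modulus at most $1-1/(4m)$, whence $D_\eta^2\ge(1-\eta)/(2m)$. Integrate over $\|\theta-\theta'\|_\infty\ge2\pi/k$. ∎

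## B Statistical Guarantees

*Proof of Theorem 3.*

**Step 1: Distant atoms are rarely selected.** Let $\delta=|\theta-\theta_1|$. We claim that
$$\mathbb P\big(\hat\jmath=1\mid\theta,\theta_1,\hat f_1,\hat\mu_1\big)\le Ce^{-c\delta/h}, \tag{11}$$
and likewise for every index. We may assume $K\ge2$ and $\delta\ge8h/b_-$, since otherwise the claim is trivial.

By (A2), except with probability $e^{-cK\delta^m}$, some $j\ne1$ satisfies $|\theta_j-\theta|\le b_-\delta/(8b_+)$. Condition on the training data and fix such a $j$. Then $\sup_x\|\hat f_j(x)-f_\theta(x)\|\le b_-\delta/4$.

Cut the trajectory into blocks of length $\tau$. Let $Y_l$ be the loss of atom $1$ minus that of atom $j$, averaged over block $l$. For any $f$, the conditional mean of $\|\phi(X_{t+1})-f(X_t)\|^2$ given the past is $\|f_\theta(X_t)-f(X_t)\|^2$ plus a term independent of $f$. By (PE) and Minkowski's inequality,
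$$\mathbb E[Y_l\mid\text{past at the start of block }l]\ge(b_-\delta-h)^2-(b_-\delta/4)^2\ge b_-^2\delta^2/2 .$$
Also $|Y_l|\le4\sup\|\hat f_1-\hat f_j\|\le6b_+\delta$. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\sum_lY_l\le0\Big)\le\exp\Big(-\frac{n_{\rm eff}\,b_-^4\delta^2}{288\,b_+^2}\Big).$$
Since $K=h^{-m}$ and $n_{\rm eff}\ge1/(4h^2)$, claim (11) follows.

**Step 2: Summing over atoms.** By (11) and (1),
$$\mathbb E\,D_\eta(\mu_{\theta_{\hat\jmath}},\mu_\theta)^2\le CK\iint D_\eta(\mu_\theta,\mu_{\theta'})^2e^{-c|\theta-\theta'|/h}\,d\theta\,d\theta'\le CKh^{m+1}V_\eta=ChV_\eta .$$
Integrating (11) over $\theta$ gives
$$\mathbb E\,D_\eta(\hat\mu_{\hat\jmath},\mu_{\theta_{\hat\jmath}})^2\le CKh^m\varepsilon_{\rm tr}^2=C\varepsilon_{\rm tr}^2 .$$
As $h\le N^{-1/m}+n_{\rm eff}^{-1/2}$, this proves (3). For (4), use Lemma A.3 in place of (1):
$$\mathbb E\,W_1(\nu_{\theta_{\hat\jmath}},\nu_\theta)\le CKM\int_{\mathbb R^m}|v|\sqrt{rL\log(e+1/|v|)}\,e^{-c|v|/h}\,dv\le CMh\sqrt{rL\log(e/h)} .\qquad∎$$

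## C Lower Bounds

### C.1 Technical results

For a polynomial, $\|\cdot\|_1$ denotes the sum of the moduli of its coefficients. In this appendix $\rho=1$.

**Lemma C.1 (Writing in a spectrum).** *For $\gamma\in(0,1)$ and $\Gamma\ge1$ there is $C=C(\gamma,\Gamma)$ with the following property. For every $n\ge1$ there exist*

- *real polynomials $\mathsf p_0,\dots,\mathsf p_n$ of degree at most $6n$, with $\sum_j\|\mathsf p_j\|_1\le\Gamma^{-n}$, and*
- *$C\sqrt n$-Lipschitz functions $\psi_1,\dots,\psi_n:\mathbb C\to\mathbb R$ with disjoint supports,*

*such that for all $w\in[0,1]^n$ and $|\omega|=1$, the roots of $\omega\lambda^{8n}=\mathsf p_0(\lambda)+\sum_jw_j\mathsf p_j(\lambda)$ satisfy*
$$\Big|\sum_{\text{roots }\lambda}\psi_j(\lambda)-w_j\Big|\le\gamma\qquad(1\le j\le n).$$

*Proof.* Let $\kappa=1/(2\lceil\sqrt n\rceil)\ge1/(4\sqrt n)$. Choose distinct $a_1,\dots,a_n$ of the form $\kappa(k+\mathrm il)$, with integers $1\le k,l\le\lceil\sqrt n\rceil$. Set $a_{n+j}=\bar a_j$ and $w_{n+j}=w_j$. For $0<\epsilon<1/6$, define
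$$F_w(x)=\prod_{l=1}^{2n}(x-a_l)^3\,\Big(1-\sum_{l=1}^{2n}\frac{w_l(\epsilon\kappa)^3}{(x-a_l)^3}\Big)=F_0(x)+\sum_{j=1}^nw_jF_j(x).$$
The $F_j$ are real polynomials of degree at most $6n$. Since $|a_l|<1$, we have $\sum_j\|F_j\|_1\le2^{6n}(1+2n)\le192^n$.

We solve $F_w(x)=\omega(x/s)^{8n}$ near $a_j$, for a large constant $s$. Write $x=a_j+\epsilon\kappa u$ with $|u|\le3$. Then $|x|<1$, and $|x-a_l|\ge|a_j-a_l|/2$ for $l\ne j$. The equation becomes
$$u^3-w_j=u^3\sum_{l\ne j}\frac{w_l(\epsilon\kappa)^3}{(x-a_l)^3}+\frac{\omega(x/s)^{8n}}{(\epsilon\kappa)^3\prod_{l\ne j}(x-a_l)^3}. \tag{12}$$
The first term on the right has modulus at most $216\,\epsilon^3\sum_{v\in\mathbb Z^2\setminus\{0\}}|v|^{-3}$. Fix $\epsilon=\epsilon(\gamma)$ so that this is at most $\gamma/2$.

The $i$-th nearest other grid point is at distance at least $\kappa\sqrt{i/8}$ from $a_j$. Therefore
$$\prod_{l\ne j}|x-a_l|\ge(\kappa/6)^{2n-1}\sqrt{(2n-1)!}\ge40^{-2n}.$$
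The second term in (12) thus has modulus at most $s^{-8n}40^{6n}(4\sqrt n/\epsilon)^3$. Fix $s=s(\gamma)$ so that this is at most $\gamma/2$ for all $n$. By Rouché's theorem, (12) has exactly three solutions in $|u|<3$, and each satisfies $|u^3-w_j|\le\gamma$.

Now substitute $x=R\lambda$ and set $\mathsf p_j(\lambda)=(s/R)^{8n}F_j(R\lambda)$. For large $R=R(\gamma,\Gamma)$,
$$\sum_j\|\mathsf p_j\|_1\le(192s^8/R^2)^n\le\Gamma^{-n}.$$
Let $\psi(t)$ equal $t^3$ on $[0,2]$, equal $8(3-t)$ on $[2,3]$, and vanish for $t\ge3$. The functions $\psi_j(\lambda)=\frac13\psi\big(|R\lambda-a_j|/(\epsilon\kappa)\big)$ have the required properties. ∎

A *skeleton* is a directed graph with in-degrees at most $1$ and out-degrees at most $m$, each of whose edges has weight $1$ or one of the $z_i$.

**Lemma C.2 (Markov realization).** *Let $A_z=A_z^0+E_z$, where $A_z^0$ is the weighted adjacency matrix of a skeleton on $q$ vertices. Suppose $E_z$ is holomorphic on $U^m$, real on $\Theta$, and has entries of modulus at most $1/q$. Then there is a family in $\mathcal P_m$ on $r=4mq$ states such that*
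$$r\nu_\theta-\sum_{\lambda\in\operatorname{spec}A_\theta}\delta_{\lambda/(4m)}$$
*depends neither on $\theta$ nor on $E$. Moreover:*

*(a) If $E$ is constant, the one-step Kullback–Leibler divergence between $\theta$ and $\theta'$ is at most $\frac94\|\theta-\theta'\|_\infty^2$.*

*(b) Replacing $E$ by $0$ changes each row of $G_\theta$ by at most $\sum_{x,x'}|E_{\theta,xx'}|$ in total variation.*

*Proof.* Let $S$ be the stochastic matrix that puts mass $1/(2m)$ on each skeleton edge and spreads the remaining mass of each row uniformly. Its entries are at least $1/(2q)$ and its column sums are at most $3/2$. Entrywise, $|A_z|/(4m)$ is at most $S/2$ on $\Theta$ and at most $S$ on $U^m$.

On states $(x,\sigma,y)\in[q]\times\{\pm1\}\times\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$, define
$$G_z\big((x,\sigma,y),(x',\sigma',y')\big)=\frac1{4m}\Big[S_{xx'}\Big(1+\frac{z\cdot y'}4\Big)+\sigma\sigma'\frac{A_{z,xx'}}{4m}\Big].$$
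The rows sum to one. On $\Theta$ each entry is at least $S_{xx'}/(16m)\ge1/(8r)$. On $U^m$ the absolute row and column sums are at most $5/2$ and $15/4$, so $\|G_z\|_{\rm op}\le4$. The feature $\phi=y$ has $f_\theta\equiv\theta/(4m)$, which gives (PE).

The range of $G_\theta$ consists of functions of $(x,\sigma)$. It acts as $S$ on those even in $\sigma$, and as $A_\theta/(4m)$ on those odd in $\sigma$. This identifies the spectrum.

In (a), corresponding entries differ by at most $\frac34\|\theta-\theta'\|_\infty S_{xx'}/(4m)$. So the $\chi^2$ divergence, which dominates the Kullback–Leibler divergence, is at most $\frac94\|\theta-\theta'\|_\infty^2$. Part (b) follows from the formula for $G_z$. ∎

### C.2 Main results

*Proof of Theorem 2.*

**Step 1: Encoding the parameter.** Apply Lemma C.1 with $n=mk$, $\gamma=1/32$ and $\Gamma=18$. Index the $n$ coordinates by $(i,l)\in[m]\times[k]$, and set
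$$w_{il}(\theta)=\tfrac12(1+\cos l\alpha_i),\qquad\alpha_i=\arccos(\theta_i/2)\in[\pi/3,\pi/2].$$
By the Chebyshev recurrence, $w_{il}$ is a polynomial of degree $l$ in $\theta_i$ with $\|w_{il}\|_1\le2^l$. Hence $\mathsf p_\theta=\mathsf p_0+\sum w_{il}(\theta)\mathsf p_{il}$ is a sum of monomials $c\,\theta_i^d\lambda^t$ with $d\le k$ and $t\le6n$. Their coefficients satisfy $\sum|c|\le9^{-n}\le1/(9n)$.

**Step 2: An affine matrix.** Take a path $v_{8n-1}\to\dots\to v_0$ with weights $1$. For each $i$, add a path $v_0=u_{i,0}\to u_{i,1}\to\dots\to u_{i,k}$ with weights $\theta_i$. This is a skeleton on $q=9n$ vertices.

For each monomial $c\,\theta_i^d\lambda^t$, add an edge of weight $c$ from $u_{i,d}$ to $v_{8n-t-d-1}$. These edges form the constant matrix $E$. Each closes one cycle, of length $8n-t$ and weight $c\,\theta_i^d$. All cycles pass through $v_0$, so no two are disjoint, and the cycle expansion of the determinant gives
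$$\det(\lambda I-A_\theta)=\lambda^n\big(\lambda^{8n}-\mathsf p_\theta(\lambda)\big).$$
Lemma C.2 yields an affine family in $\mathcal P_m$ on $36m^2k$ states.

**Step 3: Separation.** Suppose $\delta=|\theta_i-\theta_i'|\ge18/k$. The corresponding angles $\alpha,\alpha'$ satisfy $|\alpha-\alpha'|\ge\delta/2$. We use the identity
$$(\cos l\alpha-\cos l\alpha')^2=1+\tfrac12\cos2l\alpha+\tfrac12\cos2l\alpha'-\cos l(\alpha+\alpha')-\cos l(\alpha-\alpha')$$
and the bound $|\sum_{l=1}^k\cos l\beta|\le1/|\sin(\beta/2)|$. They give
$$\sum_l|w_{il}(\theta)-w_{il}(\theta')|\ge\sum_l|w_{il}(\theta)-w_{il}(\theta')|^2\ge\frac14\Big(k-\frac4{\sqrt3}-\frac{2\pi}\delta\Big)\ge\frac k8 .$$
The function $\sum_l\pm\psi_{il}(4m\lambda)$ is $4mC\sqrt n$-Lipschitz, because the supports are disjoint. With suitable signs, its integral against $r(\nu_\theta-\nu_{\theta'})$ is at least $k/8-2\gamma k=k/16$. Hence $W_1(\nu_\theta,\nu_{\theta'})\ge c_mr^{-1/2}$. ∎

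*Proof of Theorem 4.* The upper bound in (i) is (3) with $\eta=1$ and exact atoms. Since $W_1\le W_2$, it suffices to prove the lower bounds for $W_1$.

**Step 1: The trajectory term.** Take the family of Theorem 2 with $54\le k\le54\sqrt T$. Set $J=\lceil54\sqrt T/k\rceil$ and $\delta=18/(kJ)\le1/(3\sqrt T)$. By Lemma C.2(a) and Pinsker's inequality, the trajectory laws at $\theta$ and $\theta+\delta\mathbf e_1$ are within $1/2$ in total variation. The training data are independent of $\theta$. The risks of any estimator at these two parameters therefore sum to at least $\frac12W_1(\nu_\theta,\nu_{\theta+\delta\mathbf e_1})$.

Integrate over $\theta$, then use the triangle inequality over $J$ steps and Theorem 2:
$$\mathbb E\,W_1(\hat\nu,\nu_\theta)\ge\frac1{4J}\int_{\theta_1\le1-18/k}W_1\big(\nu_\theta,\nu_{\theta+(18/k)\mathbf e_1}\big)\,d\theta\ge\frac c{J\sqrt k}\ge c'\sqrt{k/T}.$$
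The largest admissible $k$ with $36m^2k\le r$ gives (ii). The choice $k=\lfloor54\sqrt T\rfloor$ gives the term $T^{-1/4}$ in (i).

**Step 2: A random family for the dictionary term.** Set
$$n=\lceil7(2N)^{1/m}\rceil,\qquad c_0=\frac{7^{-m}}{8\pi^2},\qquad\gamma=\frac{c_0}4,\qquad\Gamma=9e^{8m}.$$
With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and $\mathbf k\in\{0,\dots,n-1\}^m$, define
$$\varphi_{\mathbf k}(\theta)=\prod_{i=1}^m\operatorname{sinc}^2\big(n\theta_i-k_i-\tfrac12\big),\qquad w(\theta)=\sum_{\mathbf k}\xi_{\mathbf k}\varphi_{\mathbf k}(\theta)=\langle\xi,\varphi(\theta)\rangle .$$
Here the $\xi_{\mathbf k}$ are independent with density $2\sin^2(\pi x)$ on $[0,1]$, whose Fisher information is $4\pi^2$. Since $\sum_{l\in\mathbb Z}\operatorname{sinc}^2(x-l)=1$, we have $w\in[0,1]$ on $\Theta$. Since $|\operatorname{sinc}z|\le e^{\pi|\operatorname{Im}z|}$, we have $|w|\le e^{8mn}$ on $U^m$.

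Using Lemma C.1, set $\mathsf p_z=\mathsf p_0+w(z)\sum_{j=1}^n\mathsf p_j$, so that $\|\mathsf p_z\|_1\le9^{-n}$. Choose a new integer $J\ge1$ with $T9^{-nJ}\le\gamma$, and let $A_z$ be the companion matrix of
$$\lambda^{8nJ}-\mathsf p_z(\lambda)^J .$$
It consists of a path on $q=8nJ$ vertices and a row $E_z$ of $\ell^1$ norm at most $9^{-nJ}\le1/q$. For each $\xi$, Lemma C.2 gives a family in $\mathcal P_m$.

The eigenvalues of $A_\theta$ are the roots of the $J$ equations $\omega\lambda^{8n}=\mathsf p_\theta(\lambda)$ with $\omega^J=1$. By Lemma C.1, for a constant $c_1$ independent of $\theta$ and $\xi$, the functional
$$\Psi(\nu)=32m\int\sum_{j=1}^n\psi_j(4m\lambda)\,\nu(d\lambda)-c_1$$
satisfies $|\Psi(\nu_\theta)-w(\theta)|\le\gamma$. Let $\hat w$ be $\Psi(\hat\nu)$ clipped to $[0,1]$. Then
$$|\hat w-w(\theta)|\le C_m\sqrt n\,W_1(\hat\nu,\nu_\theta)+\gamma. \tag{13}$$

**Step 3: The training set does not determine $w(\theta)$.** Generate the test trajectory with $E$ replaced by $0$. By Lemma C.2(b), this changes $\mathbb E|\hat w-w(\theta)|$ by at most $\gamma$, and it makes the trajectory independent of $\xi$.

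Condition on the trajectory, on the test and training parameters, and on any randomness of the estimator. Then $\hat w$ depends on $\xi$ only through the $N$ numbers $\langle\xi,\varphi(\theta_j)\rangle$. Let $\Pi$ project onto the orthogonal complement of the vectors $\varphi(\theta_j)$, and set $v=\Pi\varphi(\theta)$. The function $\hat w$ is constant in the direction $v$.

The prior density $\pi_0$ of $\xi$ is $C^1$ with compact support. Integration by parts along $v$ gives
$$\mathbb E_\xi\big[(\hat w-w(\theta))\,\partial_v\log\pi_0\big]=|v|^2,\qquad\text{while}\qquad\mathbb E_\xi\big[(\partial_v\log\pi_0)^2\big]=4\pi^2|v|^2 .$$
By Cauchy–Schwarz, $\mathbb E_\xi(\hat w-w(\theta))^2\ge|v|^2/(4\pi^2)$.

The Gram matrix $\int_\Theta\varphi\varphi^\top d\theta$ has nonnegative entries and row sums at most $n^{-m}$, so its norm is at most $n^{-m}$. At each $\theta$, some $\varphi_{\mathbf k}(\theta)$ is at least $(2/\pi)^{2m}$, so its trace is at least $(2/\pi)^{4m}\ge7^{-m}$. Since $I-\Pi$ has rank at most $N$,
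$$\int_\Theta|\Pi\varphi(\theta)|^2\,d\theta\ge7^{-m}-Nn^{-m}\ge7^{-m}/2 .$$
As $|\hat w-w(\theta)|\le1$, we obtain $\mathbb E|\hat w-w(\theta)|\ge c_0$ for the modified trajectory, and at least $c_0-\gamma$ for the true one. By (13),
$$\mathbb E\,W_1(\hat\nu,\nu_\theta)\ge\frac{c_0}{2C_m\sqrt n}\ge c\,N^{-1/(2m)} .$$
This holds on average over $\xi$, hence for some family in $\mathcal P_m$. Together with Step 1, it proves (i). ∎
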